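\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\X}{\mathcal X}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The exact convergence rate of distributed dual averaging\\ on strongly convex problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distributed dual averaging with second-order consensus solves smooth constrained problems at an $O(1/t)$ rate. Under strong convexity, linear convergence is known for a modified method that uses the modulus and geometrically growing weights. This work determines the rate of the unmodified method. For a global objective with condition number $\kappa$, the dimension-free worst-case error of the agents' current iterates is
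\[
\Theta\big(t^{-1-2\sqrt\kappa/(1+\kappa)}\big).
\]
The condition number thus determines the exponent, while the network affects only the constant. The upper bound holds under the original condition on the control parameter, for every closed convex constraint set and every prox-function. The lower bound holds on the unit cube, with the Euclidean prox-function and an interior minimizer, for every control sequence. It also shows that geometric weights are necessary for a uniform linear rate. For quadratic objectives the exact rate is $\Theta(1/t^2)$ for every $\kappa>1$.
\end{abstract}

\section{Introduction}

We study a network of agents that minimize the average of their private costs over a shared constraint set, exchanging messages only with their neighbors. Such problems occur in estimation, learning and cooperative control; see \citet{nedic2018} for a survey. In many of them the aggregate cost is strongly convex although no single cost is, and no agent knows the modulus.

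Primal methods, in which the agents average their estimates of the minimizer, benefit from strong convexity without any change in their updates. With a suitable constant stepsize, gradient tracking has an $O(1/t)$ rate on smooth convex problems and a linear rate on strongly convex ones \citep{qu2018}. Linear rates are also available in the presence of a common constraint \citep{alghunaim2019}.

Dual averaging \citep{nesterov2009} instead accumulates gradients and maps their sum to the feasible set. Its distributed version \citep{duchi2012} lets the agents agree on that sum, which separates consensus from projection. \citet{liu2019} estimated the sum by a second-order consensus scheme. Their method, called N-DDA, admits a constant control parameter and has an $O(1/t)$ rate on smooth problems. That bound, like its refinement in \citet{liu2020}, concerns the running average of an auxiliary sequence when constraints are present. For strongly convex local costs, \citet{liu2021} obtained linear convergence with a different method, which inserts the modulus into the dual model and weights the gradients geometrically.

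The centralized theory does not say what happens without this modification. An $O(1/t)$ rate is known for smooth objectives \citep{lu2018,juditsky2019}. \citet{azizian2022} derived polynomial local rates for Bregman proximal methods, with exponents set by the regularizer. Their Euclidean case is the projected gradient method, which converges linearly. Euclidean dual averaging behaves differently, because past gradients can hold a coordinate on the boundary after the current gradient has changed sign. \citet{anagnostides2026} used this effect to show that the method may fail to approach stationarity on nonconvex problems.

This leads to the following question. \emph{How fast is N-DDA, exactly as proposed, when the global objective happens to be strongly convex?} We show that the answer is $t^{-1-\theta}$, where $\theta=2\sqrt\kappa/(1+\kappa)$ and $\kappa$ is the condition number. Theorem~\ref{thm:upper} proves this rate for the objective value at the agents' own iterates, without time averaging, and improves it to $t^{-2}$ for quadratic objectives. Theorem~\ref{thm:lower} gives a matching lower bound that no control sequence can avoid. It also covers weighted and accelerated dual averaging. To our knowledge, the exponent $1+\theta$ is new even for a single agent.

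\emph{Notation}: $\|\cdot\|$ is the Euclidean norm, $[x]_j$ is the $j$th coordinate of $x$, and $\log$ is the natural logarithm. For a stack $\mathbf v=(v_1,\dots,v_n)$ of vectors in $\R^m$, we put $\|\mathbf v\|_n^2=\frac1n\sum_i\|v_i\|^2$. The stack of $n$ copies of $v$ is $\one v$, and $n\times n$ matrices act on stacks blockwise. The spectral radius and the second largest singular value are written $\rho(\cdot)$ and $\sigma_2(\cdot)$.

\section{Problem Statement and Preliminaries}

\subsection{Problem Statement}

The agents solve
\begin{equation}\label{problem}
\min_{x\in\X} f(x)=\frac1n\sum_{i=1}^n f_i(x),
\end{equation}
where $f_i:\R^m\to\R$ is available only to agent $i$.

\begin{assumption}\label{as:f}
The set $\X\subseteq\R^m$ is closed and convex, and $0\in\X$. Each $f_i$ is convex with $L$-Lipschitz gradient. On $\R^m$, the function $f$ is $\mu$-strongly convex with $M$-Lipschitz gradient, where $0<\mu\le M\le L$.
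\end{assumption}

Let $x^*$ be the solution of \eqref{problem}, let $f^*=f(x^*)$, and set
\[
\kappa=\frac M\mu,\qquad \theta=\frac{2\sqrt\kappa}{1+\kappa}\in(0,1].
\]
The number $\theta$ is the constant in Kantorovich's inequality. It is the cosine of the largest angle through which a positive definite matrix with condition number $\kappa$ can turn a vector.

\begin{assumption}\label{as:P}
The communication graph is fixed, undirected and connected. The matrix $P=[p_{ij}]$ is doubly stochastic, positive on the diagonal and on the edges, and zero elsewhere.
\end{assumption}

It follows that $\beta:=\sigma_2(P)=\|P-\frac1n\one\one^{\mathrm T}\|<1$. Both assumptions are in force throughout.

\subsection{Preliminaries}

\begin{definition}
A prox-function is a differentiable, $1$-strongly convex function $d$ on $\X$ with $d\ge0$ and $d(0)=0$. Its prox-mapping is
\[
\varphi(z)=\arg\min_{x\in\X}\{\ip zx+d(x)\}.
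\]
\end{definition}

The next lemma is standard. Its first inequality is the quadratic growth of a strongly convex function at its minimizer, and the second is the sum of two instances of the first.

\begin{lemma}\label{lem:prox}
For $z,z'\in\R^m$ and $x\in\X$,
\begin{gather}
\ip zx+d(x)\ge\ip z{\varphi(z)}+d(\varphi(z))+\tfrac12\|x-\varphi(z)\|^2,\label{growth}\\
\ip{z-z'}{\varphi(z)-\varphi(z')}\le-\|\varphi(z)-\varphi(z')\|^2.\label{firm}
\end{gather}
In particular, $\varphi$ is $1$-Lipschitz.
\end{lemma}

The exponent in our upper bound comes from the following property.

\begin{definition}
The objective satisfies the angle condition with parameter $\vartheta\in(0,1]$ if there is a symmetric matrix $H$ with $\mu I\preceq H\preceq MI$ such that
\begin{equation}\label{angle}
\vartheta\,\|H\xi-G\|_*^2\le2(1-\vartheta)\ip G\xi
\end{equation}
for all $x\in\X$, where $\xi=x-x^*$ and $G=\nabla f(x)-\nabla f(x^*)$. Here $\ip uv_*=\ip u{H^{-1}v}$ and $\|u\|_*^2=\ip uu_*$.
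\end{definition}

Since $\ip G\xi\ge0$, the condition remains true when $\vartheta$ is decreased.

\begin{lemma}\label{lem:angle}
The angle condition holds with $\vartheta=\theta$. If $f$ is quadratic, it holds with $\vartheta=1$.
\end{lemma}

\begin{proof}
Theorem 2.1.12 of \citet{nesterov2004} states that $\|G\|^2+\mu M\|\xi\|^2\le(\mu+M)\ip G\xi$. For $H=\sqrt{\mu M}\,I$ this gives
\[
\|H\xi-G\|_*^2=\frac{\mu M\|\xi\|^2+\|G\|^2}{\sqrt{\mu M}}-2\ip G\xi\le\Big(\frac2\theta-2\Big)\ip G\xi .
\]
For quadratic $f$, take $H=\nabla^2f$.
\end{proof}

\section{The Algorithms}

\subsection{Centralized Dual Averaging}

Given a positive control sequence $\{a_t\}$, centralized dual averaging starts at $x_0=0$ and sets
\begin{equation}\label{cda}
x_{t+1}=\varphi\Big(a_t\sum_{k=0}^t\nabla f(x_k)\Big).
\end{equation}
Our lower bound uses only one feature of this rule.

\begin{definition}\label{def:type}
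A method on $\X=[0,1]^m$ is of dual averaging type, with weights $\alpha_t>0$, if it starts at $x_0=0$, evaluates its gradient at time $t$ at a point $\hat x_t\in\operatorname{span}\{x_0,\dots,x_t\}$, and satisfies, for all $t$ and $j$,
\[
[x_0]_j=\dots=[x_t]_j=0\ \text{ and }\ \sum_{k=0}^t\alpha_k[\nabla f(\hat x_k)]_j\ge0
\quad\Longrightarrow\quad[x_{t+1}]_j=0.
\]
\end{definition}

If $d(x)=\frac12\|x\|^2$, or more generally if $d$ is separable, then \eqref{cda} is of this type with $\alpha_t=1$. This holds for every control sequence, including one chosen from the observed gradients.

\subsection{Distributed Dual Averaging with Second-Order Consensus}

In N-DDA \citep{liu2019}, agent $i$ starts from $x_{i,0}=0$ and $h_{i,0}=s_{i,0}=\nabla f_i(0)$, and computes
\begin{equation}\label{ndda}
\begin{aligned}
x_{i,t+1}&=\varphi\Big(a\sum_{k=0}^th_{i,k}\Big),\\
s_{i,t+1}&=\sum_jp_{ij}s_{j,t}+\nabla f_i(x_{i,t+1})-\nabla f_i(x_{i,t}),\\
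h_{i,t+1}&=\sum_jp_{ij}h_{j,t}+s_{i,t+1}-s_{i,t}.
\end{aligned}
\end{equation}
With $z_{i,t}=a\sum_{k<t}h_{i,k}$, we have $x_{i,t}=\varphi(z_{i,t})$ and $\mathbf z_{t+1}=P\mathbf z_t+a\mathbf s_t$. Because $P$ is doubly stochastic, the mean of the $s_{i,t}$ equals $g_t=\frac1n\sum_i\nabla f_i(x_{i,t})$. Hence the mean $\bar z_t$ of the $z_{i,t}$ satisfies $\bar z_{t+1}=\bar z_t+ag_t$ and $\bar z_0=0$.

We keep the condition on $a$ imposed by \citet{liu2019}:
\begin{equation}\label{step}
\rho:=\rho(E(a))<1,\quad aL+\frac{aL}{(1-\rho)^2}\le\frac12,\quad
E(a)=\begin{bmatrix}\beta&a\\L(1+\beta)&\beta+aL\end{bmatrix}.
\end{equation}
It holds for all sufficiently small $a>0$ and does not involve $\mu$.

\section{Main Results}

\subsection{Upper Bound}

As in \citet{duchi2012} and \citet{liu2019}, we first study the auxiliary sequence $y_t=\varphi(\bar z_t)$ and then pass to the local iterates. Write $\xi_t=y_t-x^*$ and $\delta_t=\|y_{t+1}-y_t\|$. Disagreement is measured by
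\[
u_t=\|\mathbf z_t-\one\bar z_t\|_n+\frac{\rho-\beta}{(1+\beta)L}\|\mathbf s_t-\one g_t\|_n,
\qquad U_t=\frac{Lu_t^2}{1-\rho}.
\]
Note that $\rho>\beta$, so Lemma~\ref{lem:prox} gives
\begin{equation}\label{dev}
\|\mathbf x_t-\one y_t\|_n\le\|\mathbf z_t-\one\bar z_t\|_n\le u_t.
\end{equation}
Progress is measured by the nonnegative quantities
\[
\Phi_t=f(y_t)-f^*+U_t,\qquad V_t=\ip{\bar z_t}{x^*-y_t}+d(x^*)-d(y_t).
\]

The first lemma recasts the analysis of \citet{liu2019} so that it can be started at any time, and adds a descent property.

\begin{lemma}\label{lem:net}
Under \eqref{step}, for all $t\ge0$,
\begin{align}
\Phi_{t+1}&\le\Phi_t-\frac{\delta_t^2}{2a}-\frac L2u_t^2,\label{descent}\\
V_{t+1}&\le V_t-a\ip{g_t}{\xi_{t+1}}-\frac12\delta_t^2,\label{Vstep}\\
\sum_{k>t}\Phi_k&\le\frac3{1-\rho}\Big(\frac{V_t}a+U_t\Big).\label{tail}
\end{align}
\end{lemma}

\begin{proof}
See Appendix~\ref{app:net}.
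\end{proof}

A linear rate would follow if $V_t$ were bounded by a multiple of $\|\xi_t\|^2$. Under constraints only a weaker bound is available. It involves the deviation of the dual variable from its limiting drift,
\[
w_t=at\,\nabla f(x^*)-\bar z_t-\nabla d(x^*).
\]
Convexity of $d$ and the optimality condition $\ip{\nabla f(x^*)}{\xi_t}\ge0$ give
\begin{equation}\label{Vw}
V_t\le\ip{-\bar z_t-\nabla d(x^*)}{\xi_t}\le\ip{w_t}{\xi_t}.
\end{equation}
The vector $w_t$ may grow with time. The next lemma balances its growth against the decay of $V_t$.

\begin{lemma}\label{lem:energy}
Suppose that the angle condition holds with parameter $\vartheta$. Let $\varepsilon_t=g_t-\nabla f(y_{t+1})$ and
\[
\mathcal L_t=(t+2)^\vartheta V_t+\frac\vartheta{2a}(t+2)^{\vartheta-1}\|w_t\|_*^2.
\]
Then, for $t\ge0$ and $\tau=t+2$,
\[
\mathcal L_{t+1}\le\mathcal L_t+\frac2{\tau^2}\mathcal L_{t+1}
+\|\varepsilon_t\|\Big(a\tau^\vartheta\|\xi_{t+1}\|+\frac{\tau^{\vartheta-1}}\mu\|w_{t+1}\|\Big).
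\]
\end{lemma}

\begin{proof}
See Appendix~\ref{app:energy}.
\end{proof}

The size of the initial error is measured by
\[
R^2=\|\nabla d(x^*)\|^2+\frac1{nL^2}\sum_{i=1}^n\|\nabla f_i(0)-\nabla f(0)\|^2.
\]
For the Euclidean prox-function, the first term is $\|x^*\|^2$.

\begin{theorem}\label{thm:upper}
Under \eqref{step}, the iterates of \eqref{ndda} satisfy
\begin{equation}\label{rate}
\frac1n\sum_{i=1}^n\big(f(x_{i,t})-f^*\big)\le\frac{CR^2}{t^{1+\theta}},\qquad t\ge1.
\end{equation}
If $f$ is quadratic, the exponent $1+\theta$ can be replaced by $2$. The constant $C$ depends only on $\mu,M,L,a$ and $\rho$. In particular, it does not depend on $m$, $\X$, $d$ or $\nabla f(x^*)$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:angle}, it suffices to prove the exponent $1+\vartheta$ under the angle condition with parameter $\vartheta$. Below, $C$ denotes constants that depend only on $\mu,M,L,a,\rho,\vartheta$.

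\emph{Step 1: a preliminary rate.} By \eqref{growth} with $z=0$ and strong convexity of $d$,
\[
\tfrac12\|x^*\|^2\le d(x^*)\le\ip{\nabla d(x^*)}{x^*}-\tfrac12\|x^*\|^2\le\tfrac12R^2.
\]
Moreover $V_0=d(x^*)$, $u_0\le R$ and $\|w_0\|\le R$. So $V_0/a+U_0$ and $\mathcal L_0$ are at most $CR^2$. Since $\Phi_t$ is nonincreasing, \eqref{tail} gives
\begin{equation}\label{crude}
\Phi_t\le CR^2/t,\qquad t\ge1.
\end{equation}
We will repeatedly use $\|\xi_t\|^2+u_t^2\le C\Phi_t$, which follows from strong convexity. If $R=0$, it shows that $x_{i,t}=x^*$ for $t\ge1$. Assume from now on that $R>0$.

By \eqref{dev}, $\|\varepsilon_t\|\le L(u_t+\delta_t)$. As $\delta_0\le\|x^*\|+\|\xi_1\|$, we get $\|\varepsilon_0\|\le CR$. Also, \eqref{descent} and $aL\le1$ give $\|\varepsilon_t\|^2\le4L(\Phi_t-\Phi_{t+1})$. By the Cauchy--Schwarz inequality, for $T\ge1$,
\begin{equation}\label{block}
\sum_{t=T}^{2T-1}(t+2)^{(\vartheta-1)/2}\|\varepsilon_t\|\le T^{\vartheta/2}(4L\Phi_T)^{1/2}.
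\end{equation}

\emph{Step 2: $\mathcal L_t$ is bounded.} Put $\Gamma_t=\max\{R^2,\mathcal L_0,\dots,\mathcal L_t\}$. By Step 1, $U_k\le CR^2/(k+2)$ for all $k\ge0$. Hence $V_k/a+U_k\le C\Gamma_k(k+2)^{-\vartheta}$. Apply \eqref{tail} at time $\lfloor t/2\rfloor$ and use the monotonicity of $\Phi$. This gives the first of the bounds
\begin{equation}\label{boot}
\Phi_t\le C\Gamma_t\,t^{-1-\vartheta},\qquad\|w_t\|^2\le C\Gamma_t\,t^{1-\vartheta},\qquad t\ge1.
\end{equation}
The second follows from the definition of $\mathcal L_t$. Substituting both in Lemma~\ref{lem:energy}, with $\tau=t+2$, yields
\[
\Gamma_{t+1}\le\Gamma_t+2\tau^{-2}\Gamma_{t+1}+C\tau^{(\vartheta-1)/2}\|\varepsilon_t\|\sqrt{\Gamma_{t+1}}.
\]
Divide by $\sqrt{\Gamma_{t+1}}\ge\sqrt{\Gamma_t}$ to obtain
\[
(1-2\tau^{-2})\sqrt{\Gamma_{t+1}}\le\sqrt{\Gamma_t}+C\tau^{(\vartheta-1)/2}\|\varepsilon_t\|.
\]
Since $\prod_{\tau\ge2}(1-2\tau^{-2})>0$, it follows that
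\begin{equation}\label{Gamma}
\sup_t\sqrt{\Gamma_t}\le CR+C\sum_{t\ge0}(t+2)^{(\vartheta-1)/2}\|\varepsilon_t\|.
\end{equation}

If $\vartheta<1$, then \eqref{crude} bounds \eqref{block} by $CRT^{(\vartheta-1)/2}$. Summing over $T=1,2,4,\dots$ shows that \eqref{Gamma} is at most $CR$. If $\vartheta=1$, first apply the case just proved with parameter $1/2$. By \eqref{boot} it gives $\Phi_T\le CR^2T^{-3/2}$. Then \eqref{block} with $\vartheta=1$ is at most $CRT^{-1/4}$, and again \eqref{Gamma} is at most $CR$. In both cases \eqref{boot} now gives
\begin{equation}\label{final}
\|\xi_t\|+u_t\le CR\,t^{-(1+\vartheta)/2},\qquad\|w_t\|\le CR\,t^{(1-\vartheta)/2}.
\end{equation}

\emph{Step 3: the local iterates.} By smoothness,
\[
f(x_{i,t})-f^*\le\ip{\nabla f(x^*)}{x_{i,t}-x^*}+\frac M2\|x_{i,t}-x^*\|^2.
\]
To bound the linear term, apply \eqref{growth} with $z=z_{i,t}$ and $x=x^*$. Together with convexity of $d$, it gives $\ip{z_{i,t}+\nabla d(x^*)}{x_{i,t}-x^*}\le0$. Equivalently,
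\[
at\,\ip{\nabla f(x^*)}{x_{i,t}-x^*}\le\ip{w_t-(z_{i,t}-\bar z_t)}{x_{i,t}-x^*}.
\]
Averaging over $i$ and using \eqref{dev}, we get
\[
\frac1n\sum_i\big(f(x_{i,t})-f^*\big)\le\frac{(\|w_t\|+u_t)(\|\xi_t\|+u_t)}{at}+\frac M2(\|\xi_t\|+u_t)^2.
\]
By \eqref{final}, both terms are at most $CR^2t^{-1-\vartheta}$.
\end{proof}

\begin{remark}
All local iterates are feasible, so every term in \eqref{rate} is nonnegative. Each individual agent therefore has error at most $nCR^2t^{-1-\theta}$. The exponent is determined by $f$ alone, however poorly conditioned the local costs are.
\end{remark}

\subsection{Lower Bound}

We now construct an objective that attains the exponent $1+\theta$. As in the classical lower bounds of \citet{nesterov2004}, the error comes from a tail of coordinates that remain at zero. Here, however, the gradient is generally nonzero on that tail, and the coordinates are held at zero by its accumulated past values.

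Let $M>\mu$, so that $\theta<1$, and fix a horizon $\Lambda\ge2$. Set
\[
D=\frac2{1-\theta},\quad\nu=\frac{1+\theta}\theta,\quad
r=\exp\Big(\frac\theta{\log(D\Lambda)}\Big),\quad
N=\big\lceil\log(D\Lambda)\log(e^3D\Lambda)\big\rceil.
\]
Then $1<r\le e^\theta$ and $r^N\ge(e^3D\Lambda)^\theta$. Take $m=N+1$ and index the coordinates by $0,\dots,N$. Define a vector $c$ with positive entries, numbers $\ell_k>0$, and vectors $v_k$ by
\[
\sum_{j\ge k}c_j^2=r^{-\nu k},\qquad
\ell_k^2=\frac{\sum_{j\ge k}c_j^2r^{2j}}{\sum_{j\ge k}c_j^2},\qquad
[v_k]_j=\begin{cases}c_j(1+r^j/\ell_k),&j\ge k,\\0,&j<k,\end{cases}
\]
for $0\le k\le N$. Let $K$ be the convex cone generated by $v_0,\dots,v_N$, and put
\begin{equation}\label{hard}
f(x)=\frac\mu2\|c-x\|^2+\frac{M-\mu}2\operatorname{dist}(c-x,K)^2.
\end{equation}
Half the squared distance to a closed convex set is convex with $1$-Lipschitz gradient. Thus $f$ is $\mu$-strongly convex with $M$-Lipschitz gradient. Its minimizer $x^*=c$ has norm one and lies in the interior of $[0,1]^m$, and $f^*=0$.

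On a tail of zero coordinates, the gradient of $f$ is described by two numbers, whatever the other coordinates are.

\begin{lemma}\label{lem:hard}
Let $0\le k\le N$, and suppose that $[x]_j=0$ for all $j\ge k$. Then there are real numbers $b,q$ such that $[\nabla f(x)]_j=c_j(br^j-q)$ for all $j\ge k$, and
\[
b\ge\frac M{Dr^k},\qquad q\le M,\qquad q\le\frac{r^kb}{1-\theta}.
\]
\end{lemma}

\begin{proof}
See Appendix~\ref{app:hard}.
\end{proof}

\begin{theorem}\label{thm:lower}
Apply any method of dual averaging type to \eqref{hard} on $[0,1]^m$, and let $A_t=\sum_{k<t}\alpha_k/\alpha_0$. For every $t\ge1$ with $A_t\le\Lambda$ and every $x\in\operatorname{span}\{x_0,\dots,x_t\}$,
\[
f(x)-f^*\ge\frac{\mu(1-\theta)^2}{8e^6}\,A_t^{-1-\theta}.
\]
\end{theorem}

\begin{proof}
Normalize $\alpha_0=1$. We construct numbers $1=\psi_0\le\psi_1\le\cdots$, and let $k_t$ be the least nonnegative integer with $r^{k_t}\ge\psi_t$. Thus $k_0=0$ and $r^{k_t}\le r\psi_t$. We prove by induction, as long as $A_t\le\Lambda$, that
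\begin{equation}\label{invariant}
k_t\le N,\qquad[x_0]_j=\dots=[x_t]_j=0\quad\text{for all }j\ge k_t.
\end{equation}
This is clear for $t=0$. Let $t\ge1$, and suppose it holds at all times $l<t$. Lemma~\ref{lem:hard}, applied to $\hat x_l$ and $k_l$, supplies numbers $b_l>0$ and $q_l$. For $1\le l\le t$ put
\[
B_l=\sum_{k<l}\alpha_kb_k,\qquad Q_l=\sum_{k<l}\alpha_kq_k,\qquad
\psi_l=\max\{\psi_{l-1},Q_l/B_l\}.
\]
For $k_t\le j\le N$,
\[
\sum_{l<t}\alpha_l[\nabla f(\hat x_l)]_j=c_j(B_tr^j-Q_t)\ge0.
\]
Definition~\ref{def:type} then gives the second part of \eqref{invariant}. It remains to bound $k_t$.

Define $\eta>0$ by $1+\eta=r/(1-\theta)$. Lemma~\ref{lem:hard} gives
\[
q_l\le(1+\eta)\psi_lb_l,\qquad\psi_1\le\frac1{1-\theta},\qquad B_1\ge\frac MD,\qquad Q_l\le MA_l.
\]
For $1\le l<t$ we therefore have $Q_{l+1}\le\psi_l\big(B_l+(1+\eta)(B_{l+1}-B_l)\big)$, and so
\[
\psi_{l+1}\le\psi_l\Big(1+\eta\Big(1-\frac{B_l}{B_{l+1}}\Big)\Big)\le\psi_l\Big(\frac{B_{l+1}}{B_l}\Big)^\eta.
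\]
The last step uses $1+\eta s\le e^{\eta s}\le(1-s)^{-\eta}$ for $0\le s<1$. Hence $\psi_l\le\psi_1(B_l/B_1)^\eta$ for $1\le l\le t$.

If $\psi_t>1$, choose $1\le l\le t$ with $\psi_t=\psi_l=Q_l/B_l$. Then $B_l/B_1\le DA_t/\psi_t$, and consequently
\[
\psi_t^{1+\eta}\le\psi_1(DA_t)^\eta.
\]
This also holds if $\psi_t=1$. Next,
\[
\psi_1^{1/(1+\eta)}\le(1-\theta)^{-(1-\theta)}\le e^\theta,\qquad
\frac\eta{1+\eta}=1-\frac{1-\theta}r\le\theta+\log r.
\]
Since $A_t\le\Lambda$, we also have $(DA_t)^{\log r}\le e^\theta$. Combining these bounds gives
\[
r^{k_t}\le r\psi_t\le(e^3DA_t)^\theta\le r^N,
\]
which completes the induction.

Finally, any $x\in\operatorname{span}\{x_0,\dots,x_t\}$ vanishes in the coordinates $j\ge k_t$. Thus
\[
f(x)\ge\frac\mu2\sum_{j\ge k_t}c_j^2=\frac\mu2r^{-\nu k_t}\ge\frac\mu2(e^3DA_t)^{-1-\theta}.
\]
The claim follows from $(e^3D)^{-1-\theta}\ge(e^3D)^{-2}$.
\end{proof}

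\begin{remark}
Give every agent the cost \eqref{hard}, and take $d(x)=\frac12\|x\|^2$. Then $R=1$, and on any network N-DDA coincides with \eqref{cda} for $a_t=a$, so $A_t=t$. Now fix $\mu<M\le L$, a network, and $a$ satisfying \eqref{step}. Theorems~\ref{thm:upper} and~\ref{thm:lower} show that the supremum of the left side of \eqref{rate}, over all problems with $R\le1$, is
\[
\Theta\big(t^{-1-2\sqrt\kappa/(1+\kappa)}\big).
\]
This is a worst-case statement. One instance of dimension $O(\log^2\Lambda)$ serves all times $t\le\Lambda$, and it may converge faster afterwards.
\end{remark}

\begin{remark}
With identical costs and the Euclidean prox-function, the method of \citet{duchi2012}, the accelerated method of \citet{liu2020}, and the method of \citet{liu2021} all satisfy Definition~\ref{def:type}. The accelerated method has linearly growing weights, so its worst-case error is $\Omega(t^{-2-2\theta})$. More generally, a prescribed weight sequence can give a dimension-free linear rate only if $A_t$ grows exponentially. The geometric weights of \citet{liu2021} are therefore necessary, even when $\mu$ is included in the dual model.
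\end{remark}

\section{Example}

A least-squares problem in the plane illustrates the mechanism and shows that the quadratic case of Theorem~\ref{thm:upper} is also sharp. Let $M>\mu$, $\X=[0,1]^2$ and $d(x)=\frac12\|x\|^2$. For an integer $T\ge1$, give every agent the cost
\[
f(x)=\frac14(x-x^*)^{\mathrm T}\begin{bmatrix}M+\mu&\mu-M\\\mu-M&M+\mu\end{bmatrix}(x-x^*),\qquad
x^*=\begin{bmatrix}1\\\epsilon\end{bmatrix},\quad\epsilon=\frac{\kappa-1}{(\kappa+1)T}.
\]
Its Hessian has eigenvalues $\mu$ and $M$, and $R^2\le2$. Whenever $[x]_2=0$,
\[
[\nabla f(x)]_2=\frac{M-\mu}2\big(1-[x]_1\big)-\frac{M+\mu}2\epsilon .
\]
The first term equals $(M-\mu)/2$ at the origin and is nonnegative on $\X$. So while the second coordinate stays at zero, the sum of its first $t$ partial derivatives is at least $\frac{M-\mu}2(1-t/T)$. By induction it stays at zero through time $T$, for every control sequence. Hence
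\[
f(x_{i,T})-f^*\ge\frac\mu2\Big(\frac{\kappa-1}{\kappa+1}\Big)^2\frac1{T^2}.
\]
In this example, one early gradient takes $T$ iterations to cancel. The objective \eqref{hard} repeats the effect across scales, so that the time spent releasing one coordinate adds to the delay of later ones. The resulting exact exponents are as follows.
\begin{center}
\begin{tabular}{l|cccc}
$\kappa$&$4$&$9$&$100$&$10^4$\\\hline
quadratic objectives&$2$&$2$&$2$&$2$\\
general objectives&$1.8$&$1.6$&$\approx1.198$&$\approx1.020$
\end{tabular}
\end{center}

\section{Conclusion}

We determined the worst-case rate of distributed dual averaging with second-order consensus on smooth and strongly convex problems. The exponent is $1+2\sqrt\kappa/(1+\kappa)$ in general and $2$ for quadratic objectives. The upper bound balances the decay of the model gap against the growth of the dual variable. The lower bound shows that, for the Euclidean prox-function, a constant control sequence already achieves the best exponent. We have not determined the sharp dependence of the constant on $\kappa$ and on the network, or the rate over time-varying graphs.

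\appendix

\section{Proof of Lemma~\ref{lem:net}}\label{app:net}

Let $e_t=\|\mathbf z_t-\one\bar z_t\|_n$ and $e_t'=\|\mathbf s_t-\one g_t\|_n$. Subtracting means in the updates of $\mathbf z_t$ and $\mathbf s_t$, and using \eqref{dev}, gives
\begin{align*}
e_{t+1}&\le\beta e_t+ae_t',\\
e_{t+1}'&\le\beta e_t'+L\|\mathbf x_{t+1}-\mathbf x_t\|_n\le\beta e_t'+L(e_{t+1}+\delta_t+e_t)\\
&\le L(1+\beta)e_t+(\beta+aL)e_t'+L\delta_t.
\end{align*}
This is the comparison system of \citet{liu2019}, with matrix $E(a)$. Put $\chi=(\rho-\beta)/(1+\beta)\in(0,1)$. The characteristic equation $(\rho-\beta)(\rho-\beta-aL)=aL(1+\beta)$ shows that $(1,\chi/L)$ is a left eigenvector of $E(a)$ for $\rho$. Since $u_t=e_t+\chi e_t'/L$, we get $u_{t+1}\le\rho u_t+\delta_t$. Convexity of the square then gives $u_{t+1}^2\le\rho u_t^2+\delta_t^2/(1-\rho)$, that is,
\begin{equation}\label{Ustep}
U_{t+1}\le U_t-Lu_t^2+\frac{L\delta_t^2}{(1-\rho)^2}.
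\end{equation}

By \eqref{firm}, $a\ip{g_t}{y_{t+1}-y_t}\le-\delta_t^2$. By \eqref{dev}, $\|g_t-\nabla f(y_t)\|\le Lu_t$. Smoothness therefore yields
\[
f(y_{t+1})-f(y_t)\le-\frac{\delta_t^2}a+Lu_t\delta_t+\frac L2\delta_t^2\le-\Big(\frac1a-L\Big)\delta_t^2+\frac L2u_t^2.
\]
Adding \eqref{Ustep} and using \eqref{step} proves \eqref{descent}.

From the definition of $V_t$,
\[
V_t-V_{t+1}=a\ip{g_t}{\xi_{t+1}}+\big[\ip{\bar z_t}{y_{t+1}-y_t}+d(y_{t+1})-d(y_t)\big].
\]
The bracket is at least $\delta_t^2/2$ by \eqref{growth}. This proves \eqref{Vstep}, for every $a>0$.

Smoothness and convexity of $f_i$ give
\[
f_i(y_{t+1})-f_i(x^*)\le\ip{\nabla f_i(x_{i,t})}{\xi_{t+1}}+\frac L2\|y_{t+1}-x_{i,t}\|^2.
\]
Averaging, we obtain $f(y_{t+1})-f^*\le\ip{g_t}{\xi_{t+1}}+L(u_t^2+\delta_t^2)$. Let $W_t=V_t/a+U_t$. Then \eqref{Vstep}, \eqref{Ustep} and \eqref{step} imply
\[
f(y_{t+1})-f^*\le W_t-W_{t+1}.
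\]
Hence $\sum_{k>t}(f(y_k)-f^*)\le W_t$. Since $U_{t+1}\le W_{t+1}$, we also have $\Phi_{t+1}\le W_t$. Finally, summing \eqref{descent} gives $\sum_{k>t}U_k\le2\Phi_{t+1}/(1-\rho)$. These three bounds prove \eqref{tail}. \qed

\section{Proof of Lemma~\ref{lem:energy}}\label{app:energy}

Abbreviate $w=w_{t+1}$, $\xi=\xi_{t+1}$, $\varepsilon=\varepsilon_t$ and $G=\nabla f(y_{t+1})-\nabla f(x^*)$. Then $g_t=\nabla f(x^*)+G+\varepsilon$. Since $\ip{\nabla f(x^*)}\xi\ge0$, inequality \eqref{Vstep} gives $V_{t+1}\le V_t-a\ip{G+\varepsilon}\xi$. Using $(\tau+1)^\vartheta\le\tau^\vartheta+\vartheta\tau^{\vartheta-1}$ and \eqref{Vw}, we get
\begin{equation}\label{part1}
(\tau+1)^\vartheta V_{t+1}\le\tau^\vartheta V_t-a\tau^\vartheta\ip{G+\varepsilon}\xi+\vartheta\tau^{\vartheta-1}\ip w\xi.
\end{equation}

Next, $w_t=w+a(G+\varepsilon)$ implies $\|w\|_*^2\le\|w_t\|_*^2-2a\ip w{G+\varepsilon}_*$. Taylor's formula gives $(\tau+1)^{\vartheta-1}\le\tau^{\vartheta-1}-(1-\vartheta)\tau^{\vartheta-2}+\tau^{\vartheta-3}$. Therefore
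\begin{equation}\label{part2}
\begin{split}
(\tau+1)^{\vartheta-1}\|w\|_*^2\le{}&\tau^{\vartheta-1}\|w_t\|_*^2-2a\tau^{\vartheta-1}\ip w{G+\varepsilon}_*\\
&-(1-\vartheta)\tau^{\vartheta-2}\|w\|_*^2+\tau^{\vartheta-3}\|w\|_*^2.
\end{split}
\end{equation}
Add $\vartheta/(2a)$ times \eqref{part2} to \eqref{part1}, and put $\omega=w/(a\tau)$. The result is
\begin{align*}
\mathcal L_{t+1}-\mathcal L_t\le{}&a\tau^\vartheta\Big[\vartheta\ip\omega{H\xi-G}_*-\ip G\xi-\frac{\vartheta(1-\vartheta)}2\|\omega\|_*^2\Big]\\
&+\frac\vartheta{2a}\tau^{\vartheta-3}\|w\|_*^2-a\tau^\vartheta\ip\varepsilon\xi-\vartheta\tau^{\vartheta-1}\ip w\varepsilon_*.
\end{align*}
The bracket is nonpositive, because \eqref{angle} and the arithmetic--geometric mean inequality give
\[
\vartheta\ip\omega{H\xi-G}_*\le\|\omega\|_*\sqrt{2\vartheta(1-\vartheta)\ip G\xi}\le\ip G\xi+\frac{\vartheta(1-\vartheta)}2\|\omega\|_*^2.
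\]
The first term of the second line is at most $\tau^{-2}(1+1/\tau)^{1-\vartheta}\mathcal L_{t+1}\le2\tau^{-2}\mathcal L_{t+1}$. The last two terms are bounded by the Cauchy--Schwarz inequality and $\|H^{-1}\|\le1/\mu$. \qed

\section{Proof of Lemma~\ref{lem:hard}}\label{app:hard}

We first record three facts about the construction.

(i) The sequence $\ell_k$ is nondecreasing, because $\ell_k^2$ is a weighted mean of the increasing numbers $r^{2j}$ over $j\ge k$.

(ii) Let $Z$ be a random variable with $\Pr(Z\ge s)=s^{-\nu}$ for $s\ge1$. Rounding $Z$ down to the set $\{1,r,\dots,r^N\}$ gives the value $r^j$ with probability $c_j^2$. Since $\nu>2$,
\[
\ell_k^2\le\mathbb E[Z^2\mid Z\ge r^k]=\frac\nu{\nu-2}r^{2k}=\Big(\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\Big)^2r^{2k}.
\]
Consequently,
\begin{equation}\label{ell}
\frac{M+\mu}{M-\mu}\,\ell_k\le\frac{\kappa+1}{(\sqrt\kappa-1)^2}\,r^k=\frac{r^k}{1-\theta}.
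\end{equation}

(iii) The definition of $\ell_l$ gives, for every $l$,
\[
\sum_{j\ge l}c_jr^j[v_l]_j=\sum_{j\ge l}c_j^2r^j+\ell_l\sum_{j\ge l}c_j^2=\ell_l\ip c{v_l}.
\]

Now let $v=\sum_{i\le k}\lambda_iv_i$, with $\lambda_i\ge0$, be the projection of $c-x$ onto the cone generated by $v_0,\dots,v_k$. Thus $\ip{c-x-v}v=0$, and $\ip{c-x-v}{v_l}\le0$ for $l\le k$. Put $\lambda=\sum_i\lambda_i$ and $\sigma=\sum_i\lambda_i/\ell_i$. Then $[v]_j=c_j(\lambda+\sigma r^j)$ for $j\ge k$. Since $[x]_j=0$ for those $j$, fact (iii) gives
\begin{equation}\label{kkt}
\ip{c-x-v}{v_l}=\ip c{v_l}\,(1-\lambda-\sigma\ell_l),\qquad l\ge k.
\end{equation}
Here $\ip c{v_l}>0$. The case $l=k$ and fact (i) yield, respectively,
\begin{equation}\label{two}
1-\lambda\le\sigma\ell_k,\qquad\lambda\le\sigma\ell_k.
\end{equation}
By fact (i) again, \eqref{kkt} is then nonpositive for all $l>k$ as well. So $v$ is the projection of $c-x$ onto the whole cone $K$, and
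\[
\nabla f(x)=(M-\mu)v-M(c-x).
\]
For $j\ge k$ this reads $[\nabla f(x)]_j=c_j(br^j-q)$, where
\[
b=(M-\mu)\sigma,\qquad q=M-(M-\mu)\lambda\le M.
\]
By \eqref{two} and \eqref{ell},
\[
q=\mu\lambda+M(1-\lambda)\le(M+\mu)\sigma\ell_k\le\frac{r^kb}{1-\theta}.
\]
Adding the two inequalities in \eqref{two} gives $2\sigma\ell_k\ge1$. Using \eqref{ell} once more,
\[
b\ge\frac{M-\mu}{2\ell_k}\ge\frac{(1-\theta)(M+\mu)}{2r^k}\ge\frac M{Dr^k}.
\]
This proves all three bounds. \qed

\end{document}
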